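# Dimension-free minimization of sub-topical functions over a simplex under convex constraints or semiconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of a sub-topical function of $n$ variables over a closed subset $X$ of the unit simplex. We give a deterministic version of the cutting angle method that finds and certifies a solution with absolute error $\varepsilon$. It uses $\exp(O(1/\varepsilon))$ function values if $X$ is convex, and $\exp(O((1+\beta)/\varepsilon))$ values for arbitrary closed $X$ if the objective is $\beta$-semiconcave in the maximum norm. Neither bound depends on $n$. Both are optimal in the worst case up to the constant in the exponent, and no dimension-free bound holds when both assumptions are dropped. For objectives that are smooth in the maximum norm but need not be increasing, we also characterize the families of feasible sets in the cube on which randomized gradient algorithms have dimension-free bounds. The bounds count evaluations of the objective, not the work spent on subproblems.

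**AMS subject classifications (2020):** 90C26, 90C60, 65K05.

**Keywords:** Abstract convexity; Global optimization; Sub-topical functions; Cutting angle method; Oracle complexity.

## 1 Introduction

The cutting angle method of Andramonov, Rubinov and Glover [2] minimizes an abstract convex function by refining a lower model built from min-type functions. Bagirov and Rubinov [4] developed it for increasing positively homogeneous functions on the unit simplex. The method supplies a proof of global optimality along with its answer. Its main limitation is that the number of function values needed for this proof can grow rapidly with the number of variables.

Increasing and plus sub-homogeneous functions, called sub-topical, form a basic class of abstract convex functions [15]. Daryaei and Yaghoobi [8] adapted the cutting angle method to their minimization over a simplex and proved its convergence. They proposed problems with additional constraints as the next subject of research.

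Here, we consider the problem

$$f^*=\min_{x\in X}f(x),\qquad X\subseteq S=\Big\{x\in\mathbb R^n_+:\sum_{i=1}^n x_i\le1\Big\},\tag{1}$$

where $X$ is a known nonempty closed set and $f:\mathbb R^n\to\mathbb R$ is a sub-topical function available through its values. A point $x\in X$ is an *$\varepsilon$-minimizer* if $f(x)\le f^*+\varepsilon$. On the whole unit simplex the barycenter is a $1/n$-minimizer. Constraints remove this shortcut, and a grid search then needs $n^{\Theta(1/\varepsilon)}$ points for large $n$.

We show that the dimension nevertheless disappears from the cost under either of two assumptions. For $\varepsilon$ below an absolute constant, the optimal worst-case number of evaluations is as follows (Theorems 1 and 3).

| Assumption | Number of evaluations |
|---|---|
| $X$ convex, $f$ any sub-topical function | $\exp(\Theta(1/\varepsilon))$ |
| $X$ arbitrary, $f$ sub-topical and $\beta$-semiconcave in the maximum norm | $\exp(\Theta((1+\beta)/\varepsilon))$ |
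| Neither assumption, $n\ge\varepsilon^{-2}$ | $n^{\Theta(1/\varepsilon)}$ |

The implied constants are absolute. The worst case is taken over $f$ and $X$, and in the first two rows also over $n$. One deterministic algorithm attains all three bounds, without knowing $\beta$ or which assumption holds. It differs from the method of [8] mainly by placing angles *below* each iterate.

In the first two cases we prove more: a single subset of $X$ of dimension-free size contains an $\varepsilon$-minimizer of every objective in the class (Theorem 2). We then drop monotonicity, and allow gradients and randomization. For objectives smooth in the maximum norm, a family of feasible sets in the cube admits dimension-free bounds exactly when its members can be approximated by ellipsoids of uniformly bounded maximum norm (Theorem 4).

To our knowledge, the earlier bounds applicable to these problems all depend on the dimension. The instance-dependent results on certified Lipschitz optimization in [3, 16] determine the cost up to factors exponential in $n$, and classical smoothness classes on the cube suffer from the curse of dimensionality [11]. The approximation scheme of [9] for polynomials on the simplex uses a grid whose size is a power of $n$. The approximate Pareto sets of [13], and those of [6] for convex sets, concern relative error and have size bounds exponential in $n$.

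Two earlier ideas are close to our main lemmas. The choice of a common lower point in Lemma 1 is a continuous form of the passage to a spread family in the theory of sunflowers [1]. Lemma 2 has a qualitative ancestor in Hájek's theorem [10] that functions on $c_0$ with uniformly continuous derivative almost depend on finitely many coordinates.

Section 2 collects definitions and examples. Section 3 contains the algorithm and the upper bounds, and Section 4 contains the matching lower bounds. Objectives that are not increasing are treated in Section 5.

## 2 Preliminaries

Vectors are compared coordinatewise. We write $\mathbf 1=(1,\dots,1)$, $\mathbf e_i$ for the $i$th unit vector, $\mathbf 1_J=\sum_{i\in J}\mathbf e_i$, and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ without a subscript denotes the maximum norm. The unit simplex is $S_{\mathbf 1}=\{x\in S:\|x\|_1=1\}$. Throughout, $0<\varepsilon\le1$.

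**Definition 1.** A function $f:\mathbb R^n\to\mathbb R$ is *sub-topical* if it is increasing and $f(x+t\mathbf 1)\le f(x)+t$ for all $x\in\mathbb R^n$ and $t\ge0$.

Since $z\le x+\max_i(z_i-x_i)_+\mathbf 1$, such a function satisfies

$$f(x)\ge\varphi_z(x):=f(z)-\max_i(z_i-x_i)_+\qquad(x,z\in\mathbb R^n).\tag{2}$$

We call $\varphi_z$ the *angle with apex $z$*. It is the elementary minorant of [8, Proposition 1]. Note that $\varphi_z(x)=f(z)$ whenever $x\ge z$. By (2), $f$ is $1$-Lipschitz in the maximum norm.

**Definition 2.** For $t>0$, put

$$\omega_f(t)=\sup\{f(x+v)+f(x-v)-2f(x):\ x\pm v\in[0,1]^n,\ \|v\|\le t\}.$$

For $\beta\ge0$, the function $f$ is *$\beta$-semiconcave* if $\omega_f(t)\le\beta t^2$ for all $t>0$.

**Example 1.** Concave functions are $0$-semiconcave. A differentiable function with $\|\nabla f(x)-\nabla f(y)\|_1\le\beta\|x-y\|$ is $\beta$-semiconcave.

**Example 2.** Let $a^l\in\mathbb R^n_+$ and $\|a^l\|_1\le\theta$, where $\theta>0$. The function

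$$f(x)=\frac1\theta\ln\sum_l e^{\langle a^l,x\rangle}$$

is sub-topical, as in [8, Example 2]. Its second derivative in direction $v$ is $1/\theta$ times a variance of the numbers $\langle a^l,v\rangle$, and so is at most $\theta\|v\|^2$. Hence $f$ is $\theta$-semiconcave, whatever the number of variables and terms.

Let $f_1,\dots,f_M$ be sub-topical and $\beta$-semiconcave. The following operations give further sub-topical functions.

1. Their minimum and their convex combinations are $\beta$-semiconcave. For the minimum, use a function that is active at the midpoint $x$.
2. The soft maximum $\theta^{-1}\ln\sum_l e^{\theta f_l}$ is $(\beta+\theta)$-semiconcave. Indeed, the mean of $f_l(x+v)$ and $f_l(x-v)$ is at most $f_l(x)+\beta\|v\|^2/2$, and their half-difference is at most $\|v\|$ in absolute value. Now apply the estimate of Example 2 to the outer function.

Thus any composition of minima, averages and at most $r$ levels of such soft maxima, applied to affine sub-topical functions, is $r\theta$-semiconcave, regardless of its size. These functions are in general neither convex, concave nor differentiable.

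**Remark 1.** The simplex $S_a=\{x\in\mathbb R^n_+:\sum_i x_i/a_i=1\}$ of [8] lies in $AS$, where $A=\max_i a_i$. Passing to $f(Ax)/A$ shows that the upper bounds for Problem (1) apply to closed subsets of $S_a$, with $\varepsilon/A$ in place of $\varepsilon$. A semiconcavity constant $\beta$ on $[0,A]^n$ becomes $A\beta$.

## 3 Cutting angle method

Put $\delta=\varepsilon/2$. For $x\in S$, let $\lfloor x\rfloor$ be obtained by rounding each coordinate down to a multiple of $\delta$, and let

$$Z(x)=\{z\in\delta\mathbb Z^n_+:z\le x\}.$$

Since $1+r\le2^r$ for integers $r\ge0$, we have

$$|Z(x)|\le2^{1/\delta}=4^{1/\varepsilon}.\tag{3}$$

For $z\in\mathbb R^n$, define

$$d(z)=\min_{x\in X}\max_i(x_i-z_i),$$

and let $P(z)\in X$ attain this minimum. Thus $P(z)\le z+d(z)\mathbf 1$. Finding $P(z)$ requires no values of $f$.

**Algorithm 1: Cutting angle method with lowered apexes**

*Step 0.* Choose $x^1\in X$ and set $k:=1$.

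*Step 1.* Evaluate $f$ at $x^k$, and at $z$ and $P(z)$ for every $z\in Z(x^k)$. Let $\hat x^k$ be the best feasible point evaluated so far.

*Step 2.* Define
$$h_k=\max\{\varphi_z:z\in Z(x^1)\cup\dots\cup Z(x^k)\}.$$
Find a minimizer $x^{k+1}$ of $h_k$ over $X$, and put $\lambda_k=h_k(x^{k+1})$.

*Step 3.* If $f(\hat x^k)-\lambda_k\le\varepsilon$, return $\hat x^k$. Otherwise set $k:=k+1$ and go to Step 1.

The sequence $\{\lambda_k\}$ is nondecreasing, and (2) gives $\lambda_k\le f^*\le f(\hat x^k)$. Hence the stopping test certifies an $\varepsilon$-minimizer for every sub-topical function. The additional assumptions are needed only to bound the stopping time.

For $\tau>0$, points $x^1,\dots,x^N\in S$ and a probability vector $p\in\mathbb R^N$, define $m(p)\in[0,1]^n$ by

$$m(p)_i=\tau\ln\sum_{j=1}^N p_je^{x^j_i/\tau}.$$

We write $m_I$ for $m(p)$ when $p$ is uniform on a nonempty index set $I$. The first lemma shows that every long sequence in $S$ contains a subfamily whose means lie close to a common lower point.

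**Lemma 1.** *Let $\tau>0$ and $x^1,\dots,x^N\in S$, where $N>e^{2/\tau}$. There are $w\in S$ and $I\subseteq\{1,\dots,N\}$ such that $|I|\ge2$, $w\le x^j$ for all $j\in I$, and*

$$\frac1{|I|}\sum_{j\in I}x^j\le w+\frac\tau2\mathbf 1,\qquad m_I\le w+(\tau\ln2)\mathbf 1.\tag{4}$$

*Proof.* For $w\in\mathbb R^n_+$, put

$$I(w)=\{j:x^j\ge w\},\qquad\Psi(w)=|I(w)|\,e^{2\|w\|_1/\tau}.$$

If $I(w)$ is nonempty, replacing $w$ by the coordinatewise minimum of the points $x^j$, $j\in I(w)$, does not decrease $\Psi$. There are finitely many such minima, so $\Psi$ has a maximizer $w\in S$. Put $I=I(w)$. From $\Psi(w)\ge\Psi(0)=N$ we get $|I|\ge Ne^{-2/\tau}>1$.

Fix $i$, choose $j$ uniformly from $I$, and let $V=x^j_i-w_i\ge0$. For $t\ge0$, the inequality $\Psi(w+t\mathbf e_i)\le\Psi(w)$ says that $\Pr(V\ge t)\le e^{-2t/\tau}$. Therefore

$$\mathbb EV\le\frac\tau2,\qquad \mathbb Ee^{V/\tau}\le1+\frac1\tau\int_0^\infty e^{t/\tau}e^{-2t/\tau}\,dt=2.$$

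These are the two inequalities in (4). □

When $X$ is convex, the arithmetic mean in (4) is feasible. For other sets we must pass from a mean back to one of the original points. The next lemma does this at a cost that is independent of $n$.

**Lemma 2.** *Let $f$ be sub-topical, let $\tau>0$, and let $x^j\in S$ for $j$ in a finite nonempty set $I$. Then*

$$\min_{j\in I}f(x^j)\le f(m_I)+\tau\ln\frac32+\frac92\,\omega_f(\tau)\ln|I|.$$

*Proof.* Fix $K>\frac92\omega_f(\tau)$ and put $H(p)=-\sum_jp_j\ln p_j$. Let $p$ minimize the continuous function

$$\Phi(p)=f(m(p))+KH(p)$$

over the probability vectors on $I$. We claim that $p_j>2/3$ for some $j$.

Suppose not. Then some $B\subseteq I$ has mass $b=\sum_{j\in B}p_j\in[1/3,2/3]$. Indeed, either one index has mass in this interval, or we can add indices of mass less than $1/3$ until the total first reaches $1/3$. Put $s_j=1-b$ for $j\in B$ and $s_j=-b$ otherwise. Then

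$$\sum_jp_js_j=0,\qquad |s_j|\le\frac23,\qquad\sum_jp_js_j^2=b(1-b)\ge\frac29.$$

Define probability vectors $p^\pm$ by $p_j^\pm=p_j(1\pm s_j)$. Their midpoint is $p$, and $p^-/5\le p^+\le5p^-$. Consequently

$$\tfrac12\|m(p^+)-m(p^-)\|\le\tfrac12\tau\ln5\le\tau.$$

Concavity of the logarithm gives $\frac12(m(p^+)+m(p^-))\le m(p)$. Since $f$ is increasing, Definition 2 yields

$$f(m(p^+))+f(m(p^-))\le2f(m(p))+\omega_f(\tau).$$

On the other hand, $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ for $|s|<1$, so

$$H(p^+)+H(p^-)\le2H(p)-\frac29.$$

It follows that $\Phi(p^+)+\Phi(p^-)<2\Phi(p)$, which contradicts the choice of $p$.

Now take $j$ with $p_j>2/3$. Then $x^j\le m(p)+(\tau\ln\frac32)\mathbf 1$. Comparing $p$ with the uniform vector, we obtain

$$f(x^j)-\tau\ln\frac32\le f(m(p))\le\Phi(p)\le f(m_I)+K\ln|I|.$$

Letting $K$ decrease to $\frac92\omega_f(\tau)$ completes the proof. □

We can now bound the cost of Algorithm 1.

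**Theorem 1.** *Let $f$ be sub-topical and let $X\subseteq S$ be nonempty and closed. Algorithm 1 terminates with a certified $\varepsilon$-minimizer. However ties are broken, its number $T$ of evaluations satisfies the following bounds.*

*(i) If $X$ is convex, then $T\le e^{6/\varepsilon}$.*

*(ii) If $\tau>0$ and $3\tau+21\,\omega_f(\tau)/\tau\le\varepsilon$, then $T\le e^{4/\varepsilon+2/\tau}$. In particular, if $f$ is $\beta$-semiconcave, then*
$$T\le e^{(10+42\beta)/\varepsilon}.$$

*(iii) In all cases, $T\le3(2n+2)^{2/\varepsilon}$.*

*Proof.* By (3), an iteration uses at most $3\cdot4^{1/\varepsilon}$ evaluations. Given $\tau>0$, let $N$ be the least integer greater than $e^{2/\tau}$. The first $N$ iterations use at most

$$6\cdot4^{1/\varepsilon}e^{2/\tau}\le e^{4/\varepsilon+2/\tau}$$

evaluations. For (i) and (ii), we show that if iteration $N$ is reached, then its stopping test succeeds.

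Apply Lemma 1 to the iterates $x^1,\dots,x^N$. Put $z=\lfloor w\rfloor$ and choose $j<k$ in $I$. Then $z\in Z(x^j)$ and $z\le x^k$, so

$$\lambda_N\ge\lambda_{k-1}=h_{k-1}(x^k)\ge\varphi_z(x^k)=f(z).\tag{5}$$

(i) Take $\tau=\varepsilon$. The arithmetic mean in (4) belongs to $X$ and is at most $z+\varepsilon\mathbf 1$. Hence $P(z)\le z+\varepsilon\mathbf 1$. The point $P(z)$ has been evaluated, so (5) gives

$$f(\hat x^N)\le f(P(z))\le f(z)+\varepsilon\le\lambda_N+\varepsilon.$$

(ii) Here $\tau\le1/3$, so $\ln N\le2/\tau+\ln2\le7/(3\tau)$. By Lemma 2, (4) and (5),

$$\begin{aligned}
f(\hat x^N)&\le f(w)+\tau\ln3+\frac{21}2\,\frac{\omega_f(\tau)}\tau\\
&\le f(w)+\frac\varepsilon2\le f(z)+\varepsilon\le\lambda_N+\varepsilon.
\end{aligned}$$

For a $\beta$-semiconcave function, take $\tau=\varepsilon/(3+21\beta)$.

(iii) If $\lfloor x^{k+1}\rfloor=\lfloor x^j\rfloor$ for some $j\le k$, then $\lambda_k\ge f(\lfloor x^j\rfloor)\ge f(x^j)-\delta$, and the algorithm stops at iteration $k$. Every grid point in $S$ is a sum of at most $2/\varepsilon$ vectors $\delta\mathbf e_i$. Thus there are at most $(n+1)^{2/\varepsilon}$ iterations. □

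**Remark 2.** Part (ii) gives a dimension-free bound on every class of sub-topical functions satisfying a common estimate $\omega_f(t)=o(t)$ as $t\to0$. It also extends to a maximum $f$ of $M$ sub-topical $\beta$-semiconcave functions, with the bound multiplied by $M$. Indeed, among $MN$ iterates there are $N$ at which the same function $g$ is active. Apply the two lemmas to these points and to $g$, and use $g(w)\le f(w)$. All three test objectives of [8] have this form.

**Remark 3.** Apexes outside $X$ are essential for the certificate. If $f=0$ and $X=\{\mathbf e_1,\dots,\mathbf e_n\}$, then $\varphi_{\mathbf e_i}(\mathbf e_j)=-1$ for $i\ne j$. A model with only feasible apexes needs all $n$ of them to certify any error below $1$.

If no lower model is required, all evaluation points can be chosen in $X$ before the objective is known.

**Theorem 2.** *Let $X\subseteq S$ be nonempty and closed.*

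*(i) If $X$ is convex, there is $Y\subseteq X$ with $|Y|\le e^{4/\varepsilon}$ such that every $x\in X$ satisfies $y\le x+\varepsilon\mathbf 1$ for some $y\in Y$. Thus $Y$ contains an $\varepsilon$-minimizer of every sub-topical function.*

*(ii) For every $\tau>0$, there is $Y\subseteq X$ with $|Y|\le e^{2/\tau}$ such that every sub-topical $f$ satisfies*
$$\min_Yf\le\min_Xf+2\tau+9\,\omega_f(\tau)/\tau.$$
*Thus one set of at most $e^{(4+18\beta)/\varepsilon}$ points contains an $\varepsilon$-minimizer of every $\beta$-semiconcave sub-topical function.*

*Proof.* (i) Choose $x^1\in X$. Given $x^1,\dots,x^k$, put

$$Y_k=\{P(z):z\in Z(x^1)\cup\dots\cup Z(x^k)\}.$$

If possible, choose $x^{k+1}\in X$ such that no $y\in Y_k$ satisfies $y\le x^{k+1}+\varepsilon\mathbf 1$.

Suppose that more than $e^{2/\varepsilon}$ points are chosen. Apply Lemma 1 with $\tau=\varepsilon$, put $z=\lfloor w\rfloor$, and take $j<k$ in $I$. As in Theorem 1(i), $P(z)\le z+\varepsilon\mathbf 1\le x^k+\varepsilon\mathbf 1$. Since $P(z)\in Y_j$, this contradicts the choice of $x^k$. The process therefore stops with a set of size at most $e^{2/\varepsilon}4^{1/\varepsilon}\le e^{4/\varepsilon}$.

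(ii) Choose $x^1\in X$. For as long as possible, choose $x^{k+1}\in X$ so that

$$m_J\le x^{k+1}+(\tau\ln4)\mathbf 1$$

fails for every nonempty $J\subseteq\{1,\dots,k\}$. Suppose that more than $e^{2/\tau}$ points are chosen. Take $w$ and $I$ from Lemma 1, and put $k=\max I$ and $J=I\setminus\{k\}$. Since $|I|\le2|J|$,

$$m_J\le m_I+(\tau\ln2)\mathbf 1\le x^k+(\tau\ln4)\mathbf 1,$$

which is a contradiction.

Let $Y$ be the final set. For a minimizer $x^*$ of $f$ there is a nonempty index set $J$ with $m_J\le x^*+(\tau\ln4)\mathbf 1$. Apply Lemma 2, using $\ln|J|\le2/\tau$ and $\ln6<2$. For the last assertion, take $\tau=\varepsilon/(2+9\beta)$. □

We next discuss the subproblem in Step 2. Every apex has at most $2/\varepsilon$ nonzero coordinates, so on $S$ its angle is a minimum of at most $1+2/\varepsilon$ affine functions. Under either of our two assumptions, the mixed integer formulation of [8] therefore represents $h_k$ with a number of binary variables independent of $n$.

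For convex $X$, an $\varepsilon$-minimizer can also be found without integer variables, if we allow randomization and give up the certificate. By the minimax theorem, for each $z$ there is a probability vector $q=q(z)$ with

$$\langle q,x-z\rangle\ge d(z)\quad\text{for all }x\in X.\tag{6}$$

A *trial* starts at $z=0$. While $z\in S$ and $d(z)>\varepsilon$, it draws an index $i$ from $q(z)$ and, independently, an integer $l\ge1$ with probability $2^{-l}$, and replaces $z$ by $z+l\delta\mathbf e_i$. It then returns $P(z)$. A trial solves $O(1/\varepsilon)$ convex programs, which are linear programs when $X$ is a polytope.

**Proposition 1.** *If $X$ is convex and $f$ is sub-topical, a trial returns an $\varepsilon$-minimizer with probability at least $4^{-1/\varepsilon}$.*

*Proof.* Fix a minimizer $x^*$. It is enough that the trial ends at a point $z\le x^*$, because then $P(z)\le x^*+\varepsilon\mathbf 1$.

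For $z\in Z(x^*)$, let $r_i$ be the integer part of $(x_i^*-z_i)/\delta$, and put $r=\sum_ir_i$. We show by induction on $r$ that a trial continued from $z$ ends below $x^*$ with probability at least $2^{-r}$. This is clear if $d(z)\le\varepsilon$. Otherwise (6) gives $\sum_iq_ir_i\ge d(z)/\delta-1>1$. In particular $r>0$, and the probability is at least

$$\sum_iq_i\sum_{l=1}^{r_i}2^{-l}2^{-(r-l)}=2^{-r}\sum_iq_ir_i\ge2^{-r}.$$

At $z=0$ we have $r\le2/\varepsilon$. □

## 4 Lower bounds

In this section, we give three examples that match the three parts of Theorem 1. They apply to a wider class of algorithms. An algorithm may be randomized and may query any point of $\mathbb R^n$. An evaluation may return any information determined by $f$ on an arbitrarily small neighborhood of that point, including any derivatives. The algorithm only has to return an $\varepsilon$-minimizer with probability at least $1/2$.

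We use the standard hidden-perturbation argument in the following form.

**Lemma 3.** *Let $J$ be a random index from a finite set. Suppose that $f_J=f_0$ outside a closed set $D_J$, and that $D_J$ contains every $\varepsilon$-minimizer of $f_J$ over $X$. If $\Pr(z\in D_J)\le q$ for every $z\in\mathbb R^n$, then an algorithm that succeeds on every $f_J$ within $T$ evaluations has $T\ge1/(2q)-1$.*

*Proof.* Fix the random choices of the algorithm and run it on $f_0$ for at most $T$ evaluations. If $D_J$ contains none of the query points, the run on $f_J$ is the same, and it can succeed only if its output lies in $D_J$. Thus the probability of success is at most $(T+1)q$. □

**Example 3.** Let $\varepsilon\le1/11$, let $k$ be the integer part of $1/(11\varepsilon)$, and put $n=2k$. Consider the polytope $X=\{x\in S_{\mathbf 1}:x\le\frac2k\mathbf 1\}$. For a uniformly random $k$-element set $J\subseteq\{1,\dots,n\}$, define

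$$f_0(z)=-\frac1k\ln\Big(\frac1n\sum_{i=1}^ne^{-kz_i}\Big),\qquad g_J(z)=\frac1k\sum_{i\in J}z_i+\frac1{10k},$$

and put $f_J=\min\{f_0,g_J\}$ and $D_J=\{g_J\le f_0\}$. These functions are concave and sub-topical.

Fix $z$ and write $b_i=e^{-kz_i}$. Then $z\in D_J$ if and only if

$$\prod_{i\in J}b_i\ge e^{k/10}\Big(\frac1n\sum_ib_i\Big)^k.$$

Maclaurin's inequality states that $\mathbb E\prod_{i\in J}b_i\le(\frac1n\sum_ib_i)^k$. By Markov's inequality, $\Pr(z\in D_J)\le e^{-k/10}$.

Since $e^{-t}\le1-2t/5$ on $[0,2]$, we have $f_0\ge\frac1k\ln\frac54\ge\frac1{5k}$ on $X$. At the feasible point $x^J=(\mathbf 1-\mathbf 1_J)/k$ we have $f_J(x^J)\le\frac1{10k}$. As $\varepsilon<\frac1{10k}$, every $\varepsilon$-minimizer lies in $D_J$. Lemma 3 gives

$$T\ge\tfrac12e^{k/10}-1.$$

For general sub-topical functions, the same bound holds on the whole unit simplex. Replace $f_0$ and $f_J$ by their maxima with $\max_iz_i-1/k$. This function vanishes at $x^J$ and exceeds $1/k$ on $S_{\mathbf 1}\setminus X$, so the argument is unchanged.

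**Example 4.** Let $\varepsilon\le1/2$ and $\beta>0$. Put $\tau=2\varepsilon/\beta$, let $n$ be the integer part of $e^{1/(4\tau)}$, and assume that $n\ge3$. Take $X=\{\mathbf e_1,\dots,\mathbf e_n\}$. For a uniformly random index $J$, define

$$L(z)=\tau\ln\sum_ie^{z_i/\tau},\qquad L_J(z)=\tau\ln\sum_{i\ne J}e^{z_i/\tau},$$

$$f_0=2\varepsilon L,\qquad f_J=2\varepsilon\min\{L,L_J+\tfrac14\},\qquad D_J=\{L_J+\tfrac14\le L\}.$$

By Section 2, $f_0$ and $f_J$ are sub-topical and $\beta$-semiconcave.

If $z\in D_J$, the terms with $i\ne J$ make up at most a fraction $e^{-1/(4\tau)}\le1/3$ of $\sum_ie^{z_i/\tau}$. Hence each $z$ lies in at most one set $D_J$. Moreover, $f_0>2\varepsilon$ on $X$, whereas

$$f_J(\mathbf e_J)\le2\varepsilon\big(\tau\ln(n-1)+\tfrac14\big)\le\varepsilon.$$

Lemma 3 gives

$$T\ge\frac n2-1\ge\tfrac12e^{\beta/(8\varepsilon)}-\tfrac32.$$

**Example 5.** Let $k$ be an integer with $1\le k<\min\{n,1/(2\varepsilon)\}$, and put $X=\{\mathbf 1_B/k:|B|=k\}$. Let $f_0(z)$ be the $k$th largest coordinate of $z$. For a uniformly random $k$-element set $J$, define

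$$g_J(z)=\max_{i\notin J}z_i+\frac1{2k},\qquad f_J=\min\{f_0,g_J\},\qquad D_J=\{g_J\le f_0\}.$$

These functions are sub-topical. If $z\in D_J$, then $J=\{i:z_i\ge f_0(z)\}$, so the sets $D_J$ are disjoint. We have $f_0=1/k$ on $X$ and $f_J(\mathbf 1_J/k)=1/(2k)$. Lemma 3 gives

$$T\ge\frac12\binom nk-1.$$

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Every algorithm in the model of this section needs, in the worst case, at least*

*(i) $e^{c/\varepsilon}$ evaluations for sub-topical functions on the convex set $S_{\mathbf 1}$, in a suitable dimension;*

*(ii) $e^{c(1+\beta)/\varepsilon}$ evaluations for $\beta$-semiconcave sub-topical functions, for each $\beta\ge0$ and a suitable dimension and closed set $X\subseteq S_{\mathbf 1}$;*

*(iii) $n^{c/\varepsilon}$ evaluations for sub-topical functions, for each $n\ge\varepsilon^{-2}$ and a suitable closed set $X\subseteq S_{\mathbf 1}$.*

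*Proof.* Example 3 proves (i). Its concave functions also prove (ii) for $\beta\le1$, and Example 4 proves (ii) for $\beta>1$. For (iii), use Example 5 with $k$ the integer part of $1/(3\varepsilon)$, and note that $\binom nk\ge(n/k)^k\ge n^{k/2}$. □

## 5 Smooth objectives without monotonicity

We now ask which property of the simplex makes dimension-free bounds possible for smooth objectives. Let $\mathcal C$ be the class of differentiable functions $f:\mathbb R^n\to\mathbb R$ with

$$\|\nabla f(x)\|_1\le1,\qquad\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|\qquad(x,y\in\mathbb R^n).$$

Up to scaling, $\mathcal C$ contains the sub-topical functions with Lipschitz gradient, their negatives and their differences.

For a nonempty closed set $X\subseteq[-1,1]^n$, let $Q(X,\varepsilon)$ be the least number of evaluations of $(f,\nabla f)$ with which a randomized algorithm finds an $\varepsilon$-minimizer of each $f\in\mathcal C$ with probability at least $1/2$. Queries may be made anywhere in $\mathbb R^n$.

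**Definition 3.** For $\rho>0$, let $\gamma(X,\rho)$ be the infimum of all $\gamma\ge0$ with the following property. There is a matrix $A$ with $n$ rows, each of Euclidean norm at most $\gamma$, such that every $x\in X$ satisfies $\|x-Au\|\le\rho$ for some $u$ with $\|u\|_2\le1$.

Geometrically, $X$ lies within distance $\rho$ of a centered ellipsoid contained in $[-\gamma,\gamma]^n$. This is the approximate factorization norm used in communication complexity [12]. Every subset of the Euclidean unit ball, and hence of $S$, has $\gamma(X,\rho)\le1$.

We need Grothendieck's inequality [14] in the following form. If a real matrix $(c_{ij})$ satisfies $|\sum c_{ij}s_it_j|\le1$ for all $s,t\in[-1,1]^n$, then $|\sum c_{ij}\langle a_i,b_j\rangle|\le2$ for all vectors $a_i,b_j$ in a Euclidean unit ball. The algorithm below also uses two known devices: reweighting Gaussian gradient samples [5], and finding a relevant subspace from sampled gradients [7].

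**Theorem 4.** *There is an absolute constant $C$ such that, for every nonempty closed $X\subseteq[-1,1]^n$ and all $\varepsilon,\rho\in(0,1]$,*

$$Q(X,\varepsilon)\le\exp\Big(C\,\frac{1+\gamma(X,\varepsilon/10)^2}{\varepsilon}\Big),\qquad Q\Big(X,\frac{\rho^2}{100}\Big)\ge\frac{\rho^2}{32}\,\gamma(X,2\rho)-1.$$

*Consequently, for any family of such sets in arbitrary dimensions, $\sup_XQ(X,\varepsilon)$ is finite for every $\varepsilon$ if and only if $\sup_X\gamma(X,\rho)$ is finite for every $\rho$.*

*Proof of the upper bound.* Put $\eta=\varepsilon/10$ and $\gamma=1+\gamma(X,\eta)$. Choose $A$, with rows $a_i$, and points $u(x)$ as in Definition 3. The function $g(u)=f(Au)$ satisfies $\|\nabla g\|_2\le\gamma$. Let $\zeta$ be a standard Gaussian vector, put $\sigma^2=\eta/\gamma^2$, and define

$$F(u)=\mathbb E\,g(u+\sigma\zeta).$$

If $f$ is twice continuously differentiable, Grothendieck's inequality applied to its Hessian gives

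$$|\Delta g(u)|=\Big|\sum_{i,j}\partial_{ij}f(Au)\langle a_i,a_j\rangle\Big|\le2\gamma^2.$$

Since $\frac d{dt}\mathbb E\,g(u+\sqrt t\,\zeta)=\frac12\mathbb E\,\Delta g(u+\sqrt t\,\zeta)$, it follows that $|F-g|\le\eta$. The same estimate holds for every $f\in\mathcal C$, because its mollifications belong to $\mathcal C$ and converge to it uniformly. Thus

$$|f(x)-F(u(x))|\le2\eta\qquad(x\in X).\tag{7}$$

Put $\xi=\nabla g(\sigma\zeta)$, which costs one evaluation, and

$$W_u=\exp\Big(\frac{\langle u,\zeta\rangle}\sigma-\frac{\|u\|_2^2}{2\sigma^2}\Big),\qquad R=e^{1/\sigma^2},\qquad D=\frac{\gamma^2R}{\eta^2}.$$

A change of variables in the Gaussian integral gives

$$\nabla F(u)=\mathbb E[\xi W_u],\qquad\mathbb EW_u^2\le R\qquad(\|u\|_2\le1).\tag{8}$$

We first reduce the dimension. Draw $N=\lceil4D^2\rceil$ independent copies of $\xi$. Let $V$ be their span and $\Pi$ the orthogonal projection onto $V$. Let $M=\mathbb E\,\xi\xi^{\mathsf T}$, and let $\hat M$ be its sample mean. In the Frobenius norm, $\mathbb E\|M-\hat M\|_F^2\le\gamma^4/N$. Hence, with probability at least $3/4$,

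$$\|M-\hat M\|_F\le2\gamma^2/\sqrt N\le\eta^2/R.$$

Suppose this holds, and let $\|u\|_2\le1$ and $v=u-\Pi u$. Then $\hat Mv=0$, so $v^{\mathsf T}Mv\le\eta^2/R$. Integrating (8) along the segment from $\Pi u$ to $u$ and using the Cauchy–Schwarz inequality, we obtain

$$|F(u)-F(\Pi u)|\le\eta.\tag{9}$$

Next, choose a Euclidean $(\eta/\gamma)$-net $\mathcal N$ in the unit ball of $V$, with $|\mathcal N|\le(3\gamma/\eta)^N$. For $u\in\mathcal N$, the random variable

$$\langle\xi,u\rangle\int_0^1W_{tu}\,dt$$

has mean $F(u)-F(0)$ and second moment at most $\gamma^2R$. By Chebyshev's inequality, the average of $\lceil4D\rceil$ fresh copies is within $\eta$ of this mean with probability at least $3/4$. For odd $r$, the median of $r$ independent averages fails with probability at most $e^{-r/8}$, by Hoeffding's inequality. Take the least odd $r\ge8\ln(4|\mathcal N|)$, and use the same samples for all $u\in\mathcal N$. All the medians are then accurate with probability at least $3/4$.

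Assign to $x\in X$ the median belonging to a net point nearest to $\Pi u(x)$. The function $F$ is $\gamma$-Lipschitz in the Euclidean norm. By (7) and (9), with probability at least $1/2$ the assigned number is within $5\eta=\varepsilon/2$ of $f(x)-F(0)$ for all $x\in X$. A point with the least assigned number is then an $\varepsilon$-minimizer. The number of evaluations is $O(D^3\ln(3\gamma/\eta))=\exp(O(\gamma^2/\varepsilon))$.

*Proof of the lower bound.* We may assume that $\gamma(X,2\rho)>0$. Fix $0<\Gamma<\gamma(X,2\rho)$, and let $x^1,\dots,x^N\in X$ be a $\rho$-net of $X$ in the maximum norm. Let $\mathcal K$ be the compact convex set of $N\times n$ matrices $(\langle u_j,a_i\rangle)$ with $\|u_j\|_2,\|a_i\|_2\le1$.

By the choice of $\Gamma$, the matrix $(x^j_i)$ is not within entrywise distance $\rho$ of $\Gamma\mathcal K$. Separation gives a matrix $\Lambda$ with $\sum_{j,i}|\Lambda_{ji}|=1$ and

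$$1\ge\sum_{j,i}\Lambda_{ji}x^j_i>\rho+\Gamma\max_{K\in\mathcal K}\langle\Lambda,K\rangle.$$

Write the $j$th row of $\Lambda$ as $p_jb^j$, where $p$ is a probability vector and $\|b^j\|_1=1$. The set $\mathcal K$ contains all matrices $(s_jy_i)$ with $|s_j|,|y_i|\le1$. Therefore

$$\sum_jp_j\langle b^j,x^j\rangle>\rho,\qquad\sum_jp_j|\langle b^j,y\rangle|\le\frac{\|y\|}\Gamma\quad(y\in\mathbb R^n).\tag{10}$$

Since $\langle b^j,x^j\rangle\le1$, the indices with $\langle b^j,x^j\rangle\ge\rho/2$ have total mass at least $\rho/2$. Draw $J$ from $p$ conditioned on these indices.

Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,(2-|t|)_+\}$. Then $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$. Put

$$\ell_J(z)=\sum_ib^J_i\chi(z_i),\qquad f_J=-\frac16\Big(\ell_J-\frac\rho4\Big)_+^2,\qquad D_J=\Big\{\ell_J\ge\frac\rho4\Big\}.$$

We have $\ell_J\in\mathcal C$ and $|\ell_J|\le2$. The formula $\nabla f_J=-\frac13(\ell_J-\rho/4)_+\nabla\ell_J$ then shows that $f_J\in\mathcal C$.

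The function $f_J$ vanishes outside $D_J$, and $f_J(x^J)\le-\rho^2/96$. Hence every $(\rho^2/100)$-minimizer lies in $D_J$. By (10) and Markov's inequality,

$$\Pr(z\in D_J)\le\frac2\rho\cdot\frac4\rho\cdot\frac2\Gamma=\frac{16}{\rho^2\Gamma}.$$

Apply Lemma 3 with $f_0=0$, and let $\Gamma$ increase to $\gamma(X,2\rho)$. □

## 6 Conclusion

With apexes placed below the iterates, the cutting angle method solves constrained sub-topical problems on the unit simplex with a number of evaluations independent of the dimension, provided that the feasible set is convex or the objective is semiconcave in the maximum norm with a fixed constant. The worst-case exponents are optimal up to constant factors, and the two assumptions cannot both be removed. For smooth objectives without monotonicity, the approximate factorization norm of the feasible set decides whether randomized dimension-free bounds exist.

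The constants in the exponents have not been optimized, and we report no numerical experiments. It remains to find the best constants, and to determine whether polynomially many apexes in $1/\varepsilon$ per iteration suffice for the same bounds.
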